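# Excess-risk optimality of leave-more-out model averaging for locally fitted varying coefficient quantile regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan et al. (2023) average $p$ kernel-fitted varying coefficient quantile regressions by leave-more-out cross-validation, and show for fixed $p$ that the quantile prediction error is asymptotically minimal. We assume sub-Gaussian covariates and Lipschitz and nondegeneracy conditions, under which every weight vector turns out to have this property. We prove that the cross-validated weights also asymptotically minimize the *excess* prediction error of the full-sample fits, uniformly over a compact range of quantile levels. With a common bandwidth $h=o(1/\log n)$, this holds for every fixed splitting proportion and for $p=o(nh/\log^3n)$, with no lower bound on the approximation error. Unequal bandwidths of order $h$ are allowed if the validation fraction tends to zero more slowly than $h\log n$. For fixed $p$, a fixed splitting proportion and a common bandwidth $h\gtrsim n^{-1/4}$, a further smoothness and separation condition gives regret $O_p(\log n/n)$ uniformly in the level. At a given level and with a fixed number of splits, the regret is then $O_p(1/n)$, and this order is minimax optimal among all weight choices.

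**Keywords** Model averaging · Quantile regression · Varying coefficient · Cross-validation · Oracle inequality · Minimax regret

## 1 Introduction

Varying coefficient quantile regression lets the effect of each covariate on a conditional quantile change with an index variable (Cai and Xu 2008; Kai et al. 2011). One seldom knows which effects change. Zhan et al. (2023) therefore fit $p$ sub-models, each singling out one coefficient, and combine them by leave-more-out cross-validation. Their main result, Theorems 3 and 4 of that paper, concerns the ratio of the resulting quantile prediction error (QPE) to the smallest QPE over all weights. For fixed $p$, this ratio tends to one uniformly in the quantile level. Lu and Su (2015) and Wang et al. (2023) prove results of the same type for linear candidates, and Lv and Ma (2026) study partially linear additive candidates.

The QPE contains an irreducible term that can hide all differences between weights. Gu et al. (2025) stress this point, and both they and Wan et al. (2025) prove optimality after the term is subtracted. They require the best excess risk at the pseudo-true parameters to dominate the *unsquared* estimation error; see Assumption 3.3 of the first paper and Assumption 6 of the second. This condition fails for the candidates of Zhan et al. (2023) when the fully varying coefficient model is correct. With smooth coefficients and the usual bandwidth, the excess risk is $O(n^{-3/5})$, while the estimation error has order $n^{-2/5}$. The recent finite-sample bounds of Yu et al. (2026) concern a penalized weight criterion and Lasso-type candidates fitted with a smooth loss.

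Another line of work gives fast oracle inequalities for validation and aggregation (van der Vaart et al. 2006; Lecué 2013; Chinot et al. 2020). Applied to a split of the data, these inequalities compare with the best combination of the *training-sample* fits. That is generally a weaker benchmark, and withholding a fixed fraction of the data can cost a constant factor in excess risk (Arlot 2008).

In this study, we keep the procedure of Zhan et al. (2023) and compare it with the best combination of the *full-sample* fits. Under Assumptions (A1)–(A5) below, we prove an oracle inequality that is uniform in the quantile level. For a common bandwidth $h$, it gives excess-risk optimality even when half of the data are withheld. It needs no lower bound on the approximation error, and it lets $p$ grow almost as fast as $nh$; Zhan et al. (2023) left diverging $p$ open. For fixed $p$, and under the further conditions of Theorem 3, we show that the regret at a given level has the parametric order $1/n$, although the candidates are nonparametric. We also prove a matching lower bound. To our knowledge, these conclusions are new. The closest lower bound is that of Wan et al. (2025), which concerns the estimation of a nonrandom optimal weight under quadratic loss.

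Section 2 describes the procedure and states the results. Section 3 works out two examples, and Section 4 discusses the limitations. All proofs are given in the Appendix.

## 2 Methodology

Let $Y$ be a response, $X=(X_1,\dots,X_p)^\top$ a covariate vector with $X_1=1$ and $p\ge2$, and $U\in[0,1]$ an index variable. Put $\psi_\tau(e)=\tau-I(e<0)$ and $\rho_\tau(e)=e\psi_\tau(e)$. The level $\tau$ ranges over $\mathcal T=[\tau_*,1-\tau_*]$, where $\tau_*>0$ is fixed. For a function $a:[0,1]\to\mathbb R^p$, define
$$R_\tau(a)=E\rho_\tau\{Y-X^\top a(U)\}.$$

We write $|\cdot|$ for the Euclidean or operator norm and $|\cdot|_1$ for the $\ell_1$ norm. The norm and inner product of $L^2([0,1];\mathbb R^p)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a family $x_1,\dots,x_p$ and $v\in\mathbb R^p$, let $x[v]=\sum_jv_jx_j$.

### 2.1 Candidate models and estimation

Given $\mathcal D_n=\{Y_i,X_i,U_i\}_{i=1}^n$, the $j$th sub-model is fitted at $u$ by minimizing
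$$\sum_{i=1}^n\rho_\tau\{Y_i-X_i^\top a-b(U_i-u)X_{ij}\}K_{h_j}(U_i-u)\tag{1}$$
over $(a,b)\in\mathbb R^{p+1}$, where $K_h=K(\cdot/h)/h$. If there are several minimizers, we take the one of least norm. Denote its $a$-component by $\hat a_j(u)$, suppressing $\tau$. This is the estimator defined by equation (1) of Zhan et al. (2023). In particular, all its coordinates are computed locally at $u$.

For $w$ in the simplex $\mathcal H=\{w\in[0,1]^p:\sum_jw_j=1\}$, the averaged predictor is $x^\top\hat a[w](u)$. Its prediction error given the data is $QPE_{\tau,n}(w)=R_\tau(\hat a[w])$.

The distribution and $p$ may depend on $n$. The following assumptions hold with fixed constants $c_0,C_0>0$.

(A1) The observations are i.i.d. and $E|Y|<\infty$. The density of $U$ satisfies $c_0\le f_U\le C_0$. For all $u$ and all unit vectors $z$, $E[\exp\{(z^\top X)^2/C_0^2\}\mid U=u]\le2$.

(A2) The conditional density $f(y\mid x,u)$ of $Y$ is bounded by $C_0$ and is $C_0$-Lipschitz in $y$.

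(A3) For each $\tau\in\mathcal T$ there is a function $\alpha_\tau$ such that $E[X\psi_\tau\{Y-X^\top\alpha_\tau(u)\}\mid U=u]=0$ and
$$J_\tau(u):=f_U(u)E[f\{X^\top\alpha_\tau(u)\mid X,u\}XX^\top\mid U=u]\succeq c_0I_p .$$
Both $\alpha_\tau$ and $J_\tau$ are $C_0$-Lipschitz in $u$ for the norm $|\cdot|$.

(A4) $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The bandwidths are nonrandom, and $h\le h_j\le C_0h$.

(A5) $h\log n\to0$ and $p\log^3n/(nh)\to0$.

By convexity, $\alpha_\tau$ minimizes $R_\tau$ over all coefficient functions. We do not assume that $x^\top\alpha_\tau(u)$ is the true conditional quantile. Define the excess QPE, its oracle value and the regret by
$$\mathcal E_\tau(w)=QPE_{\tau,n}(w)-R_\tau(\alpha_\tau),\qquad \mathcal E^*_\tau=\min_{w\in\mathcal H}\mathcal E_\tau(w),\qquad \Delta_\tau(w)=\mathcal E_\tau(w)-\mathcal E_\tau^*.$$
Put $q=p/(nh)$ and $\eta=(q\log n)^{1/2}$. Positive constants $c,C$ depend only on $c_0,C_0,\tau_*$ and $K$, and also on $p$ in statements where $p$ is fixed.

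**Theorem 1** *Suppose (A1)–(A5) hold. For all large $n$, with probability at least $1-n^{-3}$,*
$$cq\le\mathcal E_\tau(w)\le C(h^2+q)\qquad\text{for all }\tau\in\mathcal T,\ w\in\mathcal H.$$
*Consequently,*
$$\sup_{\tau\in\mathcal T}\frac{\max_{w\in\mathcal H}QPE_{\tau,n}(w)}{\min_{w\in\mathcal H}QPE_{\tau,n}(w)}=1+o_p(1).$$

***Remark 1*** Under these assumptions, even the worst weight vector is optimal in the sense of Zhan et al. (2023). The reason is that all $p$ fits estimate the same function $\alpha_\tau$. The excess QPE does distinguish between weights, as Theorem 3(iii) and Section 3 show.

### 2.2 Weight choice criterion

Let $c_0n\le n_0<n$ and $n_1=n-n_0$. The weights of Zhan et al. (2023) are computed as follows.

Step 1: Independently of the data, split the sample at random into $n_0$ training and $n_1$ validation observations.

Step 2: Minimize (1) on the training sample, with the same bandwidths $h_j$, to obtain $\tilde a_1,\dots,\tilde a_p$.

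Step 3: Choose $w\in\mathcal H$ to minimize the validation average of $\rho_\tau\{Y_i-X_i^\top\tilde a[w](U_i)\}$.

Step 4: Carry out Steps 1–3 for $S\ge1$ splits, and let $\hat w_\tau$ be the mean of the $S$ weight vectors.

As in their optimality theorems, $\hat w_\tau$ is applied to the full-sample fits. Let $\gamma=n_1/n$ and $\kappa=\max_j(h_j/h-1)$, and define
$$V=\frac{p\log n}{n_1}+\kappa^2\gamma q+\eta^3,\qquad 
\lambda_\tau=\min\Big\{\|\hat a[v]\|^2:\sum_jv_j=0,\ |v|_1=1\Big\}.$$
The quantity $\lambda_\tau$ measures how well the candidates are separated. It may be zero, in which case $1/\lambda_\tau=\infty$. Our main result is the following.

**Theorem 2** *Suppose (A1)–(A5) hold. For all large $n$ and any $S$, with probability at least $1-1/n$,*
$$\Delta_\tau(\hat w_\tau)\le C\left[V+\min\left\{(V\mathcal E_\tau^*)^{1/2},\ \frac{V\mathcal E_\tau^*}{\lambda_\tau}\right\}\right]\qquad\text{for all }\tau\in\mathcal T.\tag{2}$$
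*On the same event,*
$$\sup_{\tau\in\mathcal T}\frac{\mathcal E_\tau(\hat w_\tau)}{\min_{w\in\mathcal H}\mathcal E_\tau(w)}\le1+C(\delta_n^{1/2}+\delta_n),\qquad 
\delta_n=\frac{h\log n}{\gamma}+\kappa^2\gamma+\Big(\frac{p\log^3n}{nh}\Big)^{1/2}.\tag{3}$$
*In particular, the left side of (3) tends to one in probability in each of two cases:*

*(i) all $h_j$ equal $h$, and $\gamma$ is bounded away from zero;*

*(ii) $\gamma\to0$ and $\gamma/(h\log n)\to\infty$.*

***Remark 2*** Bound (3) remains true if the baseline $R_\tau(\alpha_\tau)$ is replaced by any smaller number. Taking the risk of the true conditional quantile gives the criterion used by Gu et al. (2025). Taking zero gives the criterion of Zhan et al. (2023). Since a kernel window contains of order $nh$ observations, (A5) allows $p$ to come within logarithmic factors of the local sample size.

***Remark 3*** Case (i) includes $n_0=n/2$. Halving the sample doubles the leading variance of each fit, but with a common bandwidth the leading noise is the same function for all candidates. It affects the optimal weights mainly through its projection on a space of dimension at most $p$. That projection has squared norm $O_p(p\log n/n)$, whereas the noise itself has squared norm of order $p/(nh)$. The cancellation of common *validation* noise in cross-validated comparisons is familiar (Yang 2007; Wager 2019). Here we also use the cancellation of common *training* noise.

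To obtain a parametric rate, we add one assumption.

(A6) For every $\tau\in\mathcal T$, $\alpha_\tau$ is differentiable and $|\alpha_\tau'(u)-\alpha_\tau'(u')|\le C_0|u-u'|^{1/2}$. With $d_j(u)=\{J_\tau(u)\alpha_\tau'(u)\}_j/\{J_\tau(u)\}_{jj}$,
$$\sum_jv_j^2\{d_j(0)^2+d_j(1)^2\}\ge c_0|v|^2\qquad\text{whenever }\sum_jv_j=0.$$

For fixed $p$, the last inequality holds with some positive constant if $d_j(0)^2+d_j(1)^2$ is bounded away from zero for all but one $j$.

**Theorem 3** *Suppose (A1)–(A6) hold, $p$ is fixed, all $h_j$ equal $h$, $nh^4\ge c_0$ and $\gamma\ge c_0$. Then:*

*(i) $\sup_{\tau\in\mathcal T}\Delta_\tau(\hat w_\tau)=O_p(\log n/n)$.*

*(ii) For fixed $\tau$ and $S$, $\Delta_\tau(\hat w_\tau)=O_p(1/n)$.*

*(iii) With probability tending to one, $\mathcal E_\tau(w)/\mathcal E_\tau^*\ge1+c|w-w_\tau^*|_1^2$ for all $w\in\mathcal H$ and $\tau\in\mathcal T$, where $w_\tau^*$ minimizes $\mathcal E_\tau$.*

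Under these conditions, the $1+o_p(1)$ in Theorems 3 and 4 of Zhan et al. (2023) becomes $1+O_p(1/n)$ and $1+O_p(\log n/n)$, respectively. The first of these rates cannot be improved.

**Theorem 4** *Fix $p\ge2$ and $\tau\in\mathcal T$. Suppose (A4) and (A5) hold, all $h_j$ equal $h$, and $nh^4\ge c_0$. There are distributions $P_n^+$ and $P_n^-$, satisfying (A1)–(A3) and (A6) with constants independent of $n$, such that for all large $n$,*
$$\inf_{\check w}\ \max_{P\in\{P_n^+,P_n^-\}}P\{\Delta_\tau(\check w)\ge c/n\}\ge1/3 .$$
*The infimum is over all rules $\check w=\check w(\mathcal D_n)\in\mathcal H$, and the regret is computed under $P$.*

## 3 Analysis of two examples

Let $f_\tau$ denote the standard normal density at its $\tau$th quantile. In both examples, $U$ is uniform, the error $\varepsilon$ is standard normal, and $U$, $X$ and $\varepsilon$ are independent. We take a kernel satisfying (A4), a common bandwidth $h\asymp n^{-1/5}$, and $n_0=n/2$.

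**Case 1 (Setting I of Zhan et al. 2023).** Here $p=10$, the coefficients are smooth, and $(X_2,\dots,X_{10})$ is centered normal with covariance $\Sigma=(0.5^{|i-j|})$. Hence $J_\tau=f_\tau\,\mathrm{diag}(1,\Sigma)$. At $u=0$, only the fourth coefficient, $\sin(6\pi u)$, has a nonzero derivative. It follows that $d_j(0)=6\pi\cdot0.5^{|j-4|}$ for $j\ge2$. Thus (A6) holds and Theorem 3 applies, although six of the coefficients are constant.

**Case 2 (Linear coefficients).** Let $p$ be fixed, let $X_2,\dots,X_p$ be independent standard normal, and let $Y=U\sum_jX_j+\varepsilon$. Expansion (18) below, with $\epsilon=0$, gives
$$\frac{\mathcal E_\tau(w)}{\mathcal E_\tau^*}\ \xrightarrow{p}\ \frac{p}{(p-1)^2}\sum_{j=1}^p(1-w_j)^2 .$$
Every single sub-model therefore has limiting ratio $p/(p-1)$. The cross-validated average has limiting ratio one.

## 4 Concluding remarks

We have shown that, under (A1)–(A5) and for the splits in Theorem 2, leave-more-out averaging attains the full-sample oracle in excess QPE. Under the conditions of Theorem 3, its regret at a given level has the minimax order.

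Our assumptions are not all weaker than those of Zhan et al. (2023). For instance, we use sub-Gaussian covariates in place of eighth moments, a Lipschitz condition on $J_\tau$, and bandwidths of a common order. The results concern the local estimator (1), and do not cover a second stage that refits some coefficients globally, as in Kai et al. (2011). We have not determined whether the logarithm in Theorem 3(i) is necessary, or whether (2) is sharp when (A6) fails.

## Appendix

Throughout, $n$ is large and $\lesssim$ hides a constant $C$. "With high probability" means with probability at least $1-Cn^{-6}$. We write $P_I$ for the average over the observations in $I$, $P$ for expectation, and $e_j$ for the $j$th unit vector. Put
$$\nu=p\log n/n,\qquad\omega=h+\eta .$$
By (A5), $\omega\to0$ and $\nu+\eta^3=o(q)$. By (A1), $\max_i|X_i|^2\lesssim p+\log n$ with high probability, and we work on this event.

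We use Bernstein's inequality in the following form. If $E|\phi|^k\le k!\,\sigma^2B^{k-2}$ for all $k\ge2$, then with probability at least $1-2e^{-x}$,
$$|(P_I-P)\phi|\lesssim\sigma(x/|I|)^{1/2}+Bx/|I| .$$

### A.1. Proof of Theorem 1

Let $\Gamma_\tau(u,a)=-f_U(u)E\{X\psi_\tau(Y-X^\top a)\mid U=u\}$. By (A1) and (A2), its derivative in $a$ is bounded and Lipschitz in $a$, with constants free of $p$. This derivative equals $J_\tau(u)$ at $a=\alpha_\tau(u)$. It is therefore at least $(c_0/2)I_p$ within a fixed distance $r_0$ of that point.

For functions $a,a'$ that are uniformly within $r_0$ of $\alpha_\tau$, we have $\nabla R_\tau(a)=\Gamma_\tau(\cdot,a(\cdot))$ and
$$R_\tau(a')-R_\tau(a)-\langle\nabla R_\tau(a),a'-a\rangle\asymp\|a'-a\|^2,\qquad\|\nabla R_\tau(a')-\nabla R_\tau(a)\|\lesssim\|a'-a\|.\tag{4}$$
In particular, $R_\tau(a)-R_\tau(\alpha_\tau)\asymp\|a-\alpha_\tau\|^2$. If $a$ minimizes $R_\tau$ over a convex set of such functions that contains $a'$, then
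$$R_\tau(a')-R_\tau(a)\gtrsim\|a'-a\|^2.\tag{5}$$

We also use an elementary fact. Suppose a convex function has Hessian at least $cI$ on a ball of fixed radius, and its gradient at the center has sufficiently small norm $x$. Then it has a unique minimizer, within $x/c$ of the center. Since $|\Gamma_\tau-\Gamma_{\tau'}|\lesssim|\tau-\tau'|$, this shows that $\alpha_\tau(u)$ and $J_\tau(u)$ are Lipschitz in $\tau$.

**Lemma 1** *Let $\zeta_i$ be the value at the $i$th observation of a centered random element $\zeta$ of $L^2([0,1];\mathbb R^p)$ with $\|\zeta\|\lesssim|X|h^{-1/2}$. Let $\sigma^2=\sup_{\|g\|=1}E\langle\zeta,g\rangle^2$. For a nonrandom set $I$, put $T=\|n^{-1}\sum_{i\in I}\zeta_i\|$ and $m^2=ET^2$. For each fixed $\epsilon\in(0,1)$, with probability at least $1-n^{-12}$,*
$$|T-m|\le\epsilon m+C_\epsilon\{\sigma(\log n/n)^{1/2}+(p/n)^{1/2}\}.$$

*Proof.* Apply Theorem 4 of Adamczak (2008) to a countable dense subset of the unit ball. It gives
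$$P(|T-ET|>\epsilon ET+x)\le2\exp\{-nx^2/(4\sigma^2)\}+6\exp\{-nx/(C_\epsilon M)\},$$
where $M$ is the sub-exponential Orlicz norm of $\max_i\|\zeta_i\|$. Here $M\lesssim\{(p+\log n)/h\}^{1/2}$, so $M\log n/n\lesssim(p/n)^{1/2}$ by (A5). Integrating the tail gives $ET\le m\le(1+\epsilon)ET+C_\epsilon(\sigma n^{-1/2}+M/n)$. Combine the two bounds and rescale $\epsilon$. □

Take a grid in $\mathcal T$ with $O(n^4)$ points, such that every $\tau$ has a grid point $\tau^\circ$ within $n^{-4}$. In the rest of A.1 and in A.2, the symbols $\alpha,J,\Gamma,\psi$ without a subscript refer to level $\tau^\circ$. Define
$$\xi=J(U)^{-1}X\psi\{Y-X^\top\alpha(U)\}.$$
Then $E(\xi\mid U)=0$, $|\xi|\lesssim|X|$ and $E(\xi\xi^\top\mid U)\preceq CI_p$. Also $E|\xi|^2\gtrsim p$, because $|\psi|\ge\tau_*$ and $E(XX^\top\mid U)\succeq cJ(U)$.

The next lemma is a Bahadur representation. For fixed dimension, representations of this kind are due to Kong et al. (2010) and Guerre and Sabbah (2012). We give a proof because $p$ grows and the model may be misspecified.

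**Lemma 2** *Let $I$ be nonrandom with $|I|\ge c_0n$, and let $\hat a_j^I$ be fitted on $I$. There are nonrandom functions $b_j$, depending on $\tau$ only through $\tau^\circ$ and not on $I$, such that $\sup_u|b_j(u)|\lesssim h$ and the following holds with high probability. For all $\tau$ and $j$, $\sup_u|\hat a_j^I(u)-\alpha_\tau(u)|\lesssim\omega$ and*
$$\hat a_j^I-\alpha_\tau=b_j+P_I\{\xi K_{h_j}(U-\cdot)\}+r_j^I,\qquad\|r_j^I\|^2\lesssim\nu+\eta^3.\tag{6}$$
*For fixed $\tau$ and $j$, we also have $\|r_j^I\|^2=O_p(p/n+\eta^3)$.*

*Proof.* (a) *The population problem.* For $\vartheta=(a,b)$, let $L(t)\vartheta=a+tbe_j$. Put $Z_u=L\{(U-u)/h_j\}^\top X$ and
$$g_u(\vartheta)=K_{h_j}(U-u)\,Z_u\,\psi\{Y-X^\top\alpha(u)-Z_u^\top\vartheta\}.$$
Center the intercept in (1) at $\alpha(u)$, rescale the slope by $h_j$, and divide by $|I|$. Then $-P_Ig_u(\vartheta)$ is a subgradient of the criterion at level $\tau^\circ$. Its population gradient is
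$$\Psi(\vartheta)=-Pg_u(\vartheta)=\int_{T_u}K(t)L(t)^\top\Gamma\{u+h_jt,\ \alpha(u)+L(t)\vartheta\}\,dt,\tag{7}$$
where $T_u=\{t\in[-1,1]:u+h_jt\in[0,1]\}$.

The set $T_u$ contains $[0,1]$ or $[-1,0]$, so $\int_{T_u}KL^\top L\,dt\succeq cI$. Hence $\Psi'$ is bounded, Lipschitz, and at least $cI$ on a fixed ball around zero. Also $|\Psi(0)|\lesssim h$. Thus $\Psi$ has a unique zero $\vartheta_j=\vartheta_j(u)$, and $|\vartheta_j|\lesssim h$. Let $b_j(u)$ consist of its first $p$ coordinates, and put $H=\Psi'(\vartheta_j)$.

(b) *The empirical process.* We claim that, with high probability, for all $\tau^\circ,j,u$ and all $|\vartheta|,|\vartheta'|\le1$,
$$|(P_I-P)g_u(\vartheta)|\lesssim\eta,\qquad|(P_I-P)\{g_u(\vartheta)-g_u(\vartheta')\}|\lesssim\eta|\vartheta-\vartheta'|^{1/2}+\eta^2.\tag{8}$$
Fix these arguments and a unit vector $z$. Given $(X,U)$, the two indicators differ with probability at most $C_0|Z_u^\top(\vartheta-\vartheta')|$. By (A1),
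$$E|z^\top\{g_u(\vartheta)-g_u(\vartheta')\}|^k\le k!\,C^kh^{1-k}|\vartheta-\vartheta'|,\qquad k\ge2 .$$
The same bound holds for $z^\top g_u(\vartheta)$, with $1$ in place of $|\vartheta-\vartheta'|$. Bernstein's inequality with $x=Cp\log n$ gives the required bounds simultaneously for all $\tau^\circ$ and $j$ and on an $n^{-10}$-net of the values $(u,\vartheta,\vartheta',z)$.

Now move $(u,\vartheta,z)$ to its nearest net point $(u_0,\vartheta_0,z_0)$. Since $h\ge1/n$, the function $z^\top g_u(\vartheta)$ changes by at most
$$Cn^{-8}|X|+K_{h_j}(U-u_0)|z_0^\top Z_{u_0}|\,I\{|Y-X^\top\alpha(u_0)-Z_{u_0}^\top\vartheta_0|\le Cn^{-9}|X|\}.$$
The first term has negligible empirical and population means. The second has mean $O(n^{-8})$ and satisfies the moment bound above with $n^{-8}$ in place of $|\vartheta-\vartheta'|$. By Bernstein's inequality, its empirical mean is $O(\eta^2)$ at all net points. This proves (8).

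(c) *Linearization.* Put $\bar\vartheta=\vartheta_j+H^{-1}P_Ig_u(\vartheta_j)$, so that $|\bar\vartheta-\vartheta_j|\lesssim\eta$. Let $M$ be a constant, and consider $\vartheta=\bar\vartheta+M\eta^{3/2}z$ with $|z|=1$. By (8) and a Taylor expansion of $\Psi$,
$$-P_Ig_u(\vartheta)=M\eta^{3/2}Hz+O(\eta^{3/2}).$$
The constant in the remainder is free of $M$ once $M\eta^{1/2}\le1$. Passing from level $\tau^\circ$ to level $\tau$ changes the subgradient by $O(n^{-2})=o(\eta^{3/2})$.

For large $M$, the subgradient therefore has positive inner product with $z$, for every unit $z$. By convexity, all minimizers at level $\tau$ lie within $M\eta^{3/2}$ of $\bar\vartheta$. This gives the uniform bound $O(\omega)$. It also gives
$$\hat a_j^I(u)-\alpha_\tau(u)=b_j(u)+P_I\zeta_j(u)+O(\eta^{3/2}),$$
where $\zeta_j(u)$ consists of the first $p$ coordinates of $H^{-1}g_u(\vartheta_j)$.

(d) *The leading noise.* The function $\bar\zeta_j(u)=\zeta_j(u)-\xi K_{h_j}(U-u)$ is centered and bounded by $C|X|h^{-1}I(|U-u|\le h_j)$. Hence $E|\bar\zeta_j(u)|^2\lesssim p/h$ for all $u$.

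For $u\in[h_j,1-h_j]$, the symmetry of $K$ gives
$$H=\mathrm{diag}\Big\{J(u),\ J_{jj}(u)\int t^2K(t)\,dt\Big\}+O(h).$$
On the kernel window, the first $p$ coordinates of $H^{-1}Z_u$ are thus $J(U)^{-1}X+O(h|X|)$. Moreover, the indicators in $\zeta_j(u)$ and $\xi$ differ with conditional probability at most $C_0|X^\top y(U)|$, for a vector $y(U)$ of norm $O(h)$. Since $E\{|X|^2|X^\top y(U)|\mid U\}\lesssim ph$, we get $E|\bar\zeta_j(u)|^2\lesssim p$ for these $u$.

The remaining values of $u$ have measure $O(h)$, so $E\|\bar\zeta_j\|^2\lesssim p$. Lemma 1, with $\sigma^2\lesssim p$ and a union bound over $(\tau^\circ,j)$, gives $\|P_I\bar\zeta_j\|^2\lesssim\nu$. For a single $(\tau,j)$, Markov's inequality gives $\|P_I\bar\zeta_j\|^2=O_p(p/n)$. □

Let $\Pi$ be the orthogonal projection on the span of $b_1,\dots,b_p$. Let $k$ be a function that vanishes outside $[-C_0h,C_0h]$ and satisfies $|k|\le\beta/h$, where $\beta\lesssim1$. Put
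$$W_I(k)=n^{-1}\sum_{i\in I}\xi_ik(U_i-\cdot).$$
We have $E\|\xi k(U-\cdot)\|^2\lesssim\beta^2p/h$. Young's convolution inequality gives $E\langle\xi k(U-\cdot),g\rangle^2\lesssim\|g\|^2$. Since $\Pi$ has rank at most $p$, Lemma 1 yields
$$\|W_I(k)\|^2\lesssim\beta^2q|I|/n+\nu,\qquad\|\Pi W_I(k)\|^2+\|\Pi JW_I(k)\|^2\lesssim\nu.\tag{9}$$
These bounds hold with high probability for all $\tau^\circ$ and any nonrandom list of $O(p)$ pairs $(I,k)$.

We now prove the theorem. For the full sample, write (6) as $\hat a_j-\alpha_\tau=b_j+s_j+r_j$. The upper bound follows from (4), (6) and (9).

For the lower bound, let $k_*=h^{-1}I(|\cdot|\le C_0h)$ and $s_*=W_{\{1,\dots,n\}}(k_*)$. Then
$$E\langle s_j,s_*\rangle=\frac1{nh}E\Big\{|\xi|^2\int_0^1K_{h_j}(U-u)\,du\Big\}\gtrsim q,\qquad E\|s_j\pm s_*\|^2\lesssim q .$$
Apply Lemma 1 to $s_j\pm s_*$ with a small fixed $\epsilon$. Since $\nu=o(q)$, polarization gives $\langle s_j,s_*\rangle\gtrsim q$ for all $j$ and $\tau^\circ$, with high probability. The function $s_*-\Pi s_*$ is orthogonal to every $b_j$. Therefore, for all $w\in\mathcal H$,
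$$\langle\hat a[w]-\alpha_\tau,\ s_*-\Pi s_*\rangle\ge cq-C\{q(\nu+\eta^3)\}^{1/2}\gtrsim q .$$
As $\|s_*\|^2\lesssim q$, the Cauchy–Schwarz inequality and (4) give $\mathcal E_\tau(w)\gtrsim q$.

Finally, the density bound in (A2) implies $R_\tau(\alpha_\tau)\ge\tau_*/(4C_0)$. Together with the upper bound, this proves the last assertion. □

### A.2. Proof of Theorem 2

Fix one split, with training set $I$ and validation set $I^c$. Let $\tilde w_\tau$ be the weights from Step 3, and put $G_\tau(w)=R_\tau(\tilde a[w])$.

At a single level, the next lemma is a standard fast-rate bound for a Lipschitz convex loss (cf. Chinot et al. 2020). Uniformity needs an additional argument, because the fits jump as $\tau$ varies.

**Lemma 3** *With high probability, $G_\tau(\tilde w_\tau)-\min_{\mathcal H}G_\tau\lesssim p\log n/n_1$ for all $\tau\in\mathcal T$.*

*Proof.* Condition on a training sample for which Lemma 2 holds. Fix $j$ and $u$, and consider the hyperplanes in $\mathbb R^{p+1}$ on which a training residual with positive kernel weight vanishes.

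Along a segment of minimizers of (1), each convex summand is affine, so no such residual changes sign strictly. The criterion is also affine on each face of the hyperplane arrangement. Hence the set of minimizers is the closure of one face. There are at most $(2n+1)^{p+1}$ faces (Edelsbrunner 1987). Because the criterion is affine in $\tau$, the levels with a given set of minimizers form an interval. Thus $\tau\mapsto(\tilde a_j(u))_{j\le p}$ is a step function with at most $N=2p(2n+1)^{p+1}$ breakpoints.

For $A\subset\mathcal T$, let $\mu(A)$ be the expected number of breakpoints in $A$ when $u=U$. Then $\mu(\mathcal T)\le N$. Partition $\mathcal T$ into single points and open intervals, so that each interval has length at most $n^{-10}$ and $\mu$-measure at most $n^{-10}/N$. This requires at most $\exp(Cp\log n)$ cells. The probability that two validation points have a breakpoint in the same open interval is at most $n^2\sum_A\mu(A)^2\le n^{-8}$, where the sum is over the open intervals. We exclude this event.

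For $w,w'\in\mathcal H$, put $d=\tilde a[w]-\tilde a[w']$ and
$$\phi=\rho_\tau\{Y-X^\top\tilde a[w](U)\}-\rho_\tau\{Y-X^\top\tilde a[w'](U)\}.$$
Since $|\phi|\le|X^\top d(U)|$ and $\sup_u|d(u)|\lesssim1$, we have $E|\phi|^k\le k!\,C^k\|d\|^2$ for $k\ge2$. Bernstein's inequality gives
$$|(P_{I^c}-P)\phi|\lesssim\|d\|(p\log n/n_1)^{1/2}+p\log n/n_1,\tag{10}$$
simultaneously for one representative level in each cell and all $w,w'$ in an $n^{-10}$-net of $\mathcal H$ for $|\cdot|_1$.

Replace an arbitrary $(\tau,w,w')$ by its representative. The fits change at no more than one validation point, and on a set of $u$ of probability at most $n^{-10}$. Hence $P_{I^c}\phi$ changes by $O(\max_i|X_i|/n_1)$, while $P\phi$ and $\|d\|$ change by $O(n^{-5})$. So (10) holds for all $(\tau,w,w')$.

Take $w=\tilde w_\tau$, and let $w'$ minimize $G_\tau$. Then $P_{I^c}\phi\le0$, and $\|d\|^2\lesssim P\phi$ by (5). Solving (10) for $P\phi$ proves the lemma. □

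Next we transfer this bound to the full-sample fits. Write (6) for the training sample as $\tilde a_j-\alpha_\tau=b_j+\tilde s_j+\tilde r_j$. Let $s$ and $\tilde s$ be $s_j$ and $\tilde s_j$ with $h_j$ replaced by $h$. Define $\chi$ and $\varrho_j$ by
$$\chi=s-\tilde s,\qquad\hat a_j-\tilde a_j=\chi+\varrho_j .$$

The full-sample average of $\xi k(U-\cdot)$ minus its training average equals $W_{I^c}(k)-(n_1/n_0)W_I(k)$. Also $|K_{h_j}-K_h|\lesssim\kappa/h$. Hence (6) and (9) give, with high probability and for all $\tau$ and $j$,
$$\|\chi\|^2\lesssim\gamma q+\nu\lesssim q,\qquad\|s_j-s\|^2\lesssim\kappa^2q+\nu,\tag{11}$$
$$\|\varrho_j\|^2+\|r_j\|^2+\|\Pi J\chi\|^2+\omega^2\|\chi\|^2\lesssim V.\tag{12}$$
For the last term, we used $\omega^2q\lesssim hp/n+\eta^4$.

Fix $\tau$, and let $w^*$ minimize $\mathcal E_\tau$. Put
$$v=\tilde w_\tau-w^*,\qquad w_x=w^*+xv,\qquad D=\hat a[v],\qquad\Delta=\Delta_\tau(\tilde w_\tau).$$
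By (5), $\|D\|^2\lesssim\Delta$. Since $\sum_jv_j=0$, we have $\tilde a[v]=D-\varrho[v]$. Integrating along the segment gives
$$\begin{aligned}\Delta={}&G_\tau(\tilde w_\tau)-G_\tau(w^*)+\int_0^1\langle\nabla R_\tau(\hat a[w_x])-\nabla R_\tau(\tilde a[w_x]),\,D\rangle\,dx\\&+\int_0^1\langle\nabla R_\tau(\tilde a[w_x]),\,\varrho[v]\rangle\,dx .\end{aligned}\tag{13}$$
We bound the three terms in turn.

(i) By Lemma 3, $G_\tau(\tilde w_\tau)-G_\tau(w^*)\le CV$.

(ii) On the segment between $\hat a[w_x](u)$ and $\tilde a[w_x](u)$, the derivative of $\Gamma_\tau(u,\cdot)$ is $J(u)+O(\omega)$. By (12), the difference of gradients in (13) is therefore $J\chi$ plus a function of norm $O(V^{1/2})$. Moreover,
$$D=b[v]+\sum_jv_j(s_j-s+r_j),$$
and $J\chi-\Pi J\chi$ is orthogonal to $b[v]$. By (11) and (12),
$$|\langle J\chi,D\rangle|\le\|\Pi J\chi\|\|D\|+C|v|_1\|\chi\|\max_j\|s_j-s+r_j\|\lesssim V^{1/2}\|D\|+|v|_1(Vq)^{1/2}.$$

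(iii) By (4),
$$\|\nabla R_\tau(\tilde a[w_x])\|\lesssim\|\tilde a[w_x]-\alpha_\tau\|\lesssim(\mathcal E_\tau^*)^{1/2}+\|D\|+q^{1/2}+V^{1/2}.$$
Also $\|\varrho[v]\|\lesssim|v|_1V^{1/2}$.

We have $|v|_1\le2$, and $q\lesssim\mathcal E_\tau^*$ by Theorem 1. Hence
$$\Delta\lesssim V+V^{1/2}\|D\|+|v|_1(V\mathcal E_\tau^*)^{1/2}.$$
Using $\|D\|^2\lesssim\Delta$ to absorb the middle term, we obtain
$$\Delta\lesssim V+|v|_1(V\mathcal E_\tau^*)^{1/2}.\tag{14}$$
The bound $|v|_1\le2$ gives the first entry of the minimum in (2). The bound $|v|_1^2\le\|D\|^2/\lambda_\tau\lesssim\Delta/\lambda_\tau$ gives the second. Thus (2) holds for one split, except on an event of probability $O(n^{-3})$.

For $S$ splits, Markov's inequality shows that the fraction of exceptional splits is at most $1/n$, with probability $1-O(n^{-2})$. On the event of Theorem 1, every weight vector has regret at most $C$. Since $\Delta_\tau$ is convex and $1/n\le V$, inequality (2) follows for $\hat w_\tau$. Finally, (3) follows from $\mathcal E_\tau^*\gtrsim q$ and $V/q=\delta_n$. □

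### A.3. Proof of Theorem 3

Here $\eta^3=o(1/n)$, $V\lesssim\log n/n=o(h^3)$ and $q\lesssim h^3$. We first compute $b_j$ at a grid level, by the usual boundary calculation for local polynomials (Fan and Gijbels 1996). Let
$$\bar t(u)=\frac{\int_{T_u}tK(t)\,dt}{\int_{T_u}K(t)\,dt},\qquad\Omega(u)=\sup_{|u'-u|\le h}|\alpha'(u')-\alpha'(u)| .$$
At $\vartheta=\vartheta_j$, the factor $\Gamma$ in (7) equals
$$J(u)\{L(t)\vartheta_j-ht\alpha'(u)\}+O\{h^2+h\Omega(u)\}.$$
Up to an error of this order, $\vartheta_j$ therefore minimizes the $K$-weighted integral of the squared $J(u)$-norm of
$$a+tbe_j-ht\alpha'=\{a+\bar t\,(be_j-h\alpha')\}+(t-\bar t\,)(be_j-h\alpha').$$
The two terms on the right are orthogonal for this integral. The minimizer is thus $b=hd_j$ and $a=\bar t\,(h\alpha'-be_j)$, which gives
$$b_j(u)=h\bar t(u)\{\alpha'(u)-d_j(u)e_j\}+O\{h^2+h\Omega(u)\}.\tag{15}$$

The function $\bar t$ vanishes on $[h,1-h]$. For $z\in[0,1]$, we have $\bar t(hz)=-\bar t(1-hz)=m_K(z)$, where $m_K$ is continuous, nonnegative, free of $h$, and positive at zero. Hence $\int\bar t^{\,2}\asymp h$.

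By (A6), $\Omega\lesssim h^{1/2}$. Thus $\|b_j\|^2\lesssim h^3$, and $\mathcal E_\tau^*\lesssim h^3$ by (4), (6) and (9).

Now let $\sum_jv_j=0$ and $|v|_1=1$. On $[0,h]$,
$$b[v](u)=-h\bar t(u)\sum_jv_jd_j(0)e_j+O(h^{3/2}),$$
and the same holds on $[1-h,1]$ with $d_j(1)$. By (A6), $\|b[v]\|\ge ch^{3/2}-Ch^2$. With a common bandwidth, $\hat a[v]=b[v]+r[v]$. Therefore, with high probability,
$$\lambda_\tau\gtrsim h^3\gtrsim\mathcal E_\tau^*\qquad\text{for all }\tau\in\mathcal T.\tag{16}$$
Part (i) follows from (2) and (16). Part (iii) follows from (5) and (16).

For part (ii), note that $s_j=s$. The derivation of (14) then uses $V$ only as a common upper bound for $G_\tau(\tilde w_\tau)-\min G_\tau$ and the terms in (12). By (16) and the convexity of $\Delta_\tau$, it suffices to show that these quantities are $O_p(1/n)$ for each of the $S$ splits.

For $\|r_j\|^2$ and $\|\varrho_j\|^2=\|r_j-\tilde r_j\|^2$, this is the last assertion of Lemma 2. The variance bound preceding (9) gives $E\|\Pi J\chi\|^2\lesssim p/n$. With high probability, $\omega^2\|\chi\|^2\lesssim h/n+\eta^4=o(1/n)$.

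For the remaining quantity, condition on a training sample for which Lemma 2 holds. Let $w'$ minimize $G_\tau$, and define $\phi$ and $d$ as in Lemma 3. The functions $X^\top d(U)$ lie in a linear space of dimension at most $p$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give
$$E\sup_{w:\,\|d\|\le Cx}|(P_{I^c}-P)\phi|\lesssim x(p/n_1)^{1/2}.$$
Suppose $G_\tau(\tilde w_\tau)-G_\tau(w')>x^2$. By convexity, some $w$ on the segment from $w'$ to $\tilde w_\tau$ has $P\phi=x^2$ and $P_{I^c}\phi\le0$. By (5), it also has $\|d\|\le Cx$. Markov's inequality bounds the probability of this event by $C(p/n_1)^{1/2}/x$. Hence $G_\tau(\tilde w_\tau)-\min G_\tau=O_p(1/n)$. □

### A.4. Proof of Theorem 4

We use Le Cam's two-point method (see Tsybakov 2009), and we choose the grid to contain $\tau$. Take $U$, $X$ and $\varepsilon$ as in Case 2 of Section 3. Let $\varphi\ge0$ be a smooth function with compact support in $(0,1)$ and $\int\varphi\,m_K>0$. Under $P_n^\pm$, let $Y=X^\top\beta^\pm(U)+\varepsilon$, where
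$$\beta^\pm(u)=u\mathbf 1\pm\epsilon(nh)^{-1/2}\varphi(u/h)(e_2-e_1)$$
and $\mathbf 1$ is the vector of ones.

The target $\alpha^\pm$ is $\beta^\pm$ with the normal quantile added to its first coordinate, and $J=f_\tau I_p$. The derivative of $\alpha^\pm$ is $\mathbf 1+o(1)$ uniformly, and its Hölder constant of order $1/2$ is $O\{(nh^4)^{-1/2}\}$. So (A1)–(A3) and (A6) hold with fixed constants.

The Kullback–Leibler divergence between the two laws of $\mathcal D_n$ is $4\epsilon^2\int\varphi^2$. By Pinsker's inequality, we can fix $\epsilon>0$ so that their total variation distance is at most $1/4$.

Work on the event $\mathcal A$ on which Lemma 2 and (9) hold under $P_n^+$, so that $P_n^+(\mathcal A)\to1$. The fits $\hat a_j$ depend only on the data. We may therefore evaluate the same fits under both risks $R^\pm$. Let $\mathcal E^\pm$, $\Delta^\pm$ and $w^\pm$ be the corresponding excess errors, regrets and oracle weights.

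In (15), $\Omega(u)$ is $o(1)$ uniformly and vanishes for $u>2h$. Hence
$$\|b_j-h\bar t\,(\mathbf 1-e_j)\|=o(h^{3/2}).\tag{17}$$
We also have $\|s\|^2\lesssim h^3$, while $\|r_j\|$, $\|\Pi s\|$ and $\|\alpha^+-\alpha^-\|$ are all $o(h^{3/2})$. The Hessians of $R^\pm$ are $f_\tau I_p+O(\omega)$ in the relevant region. Thus, uniformly in $w\in\mathcal H$,
$$\mathcal E^\pm(w)=\frac{f_\tau}2\Big\{h^2\Big(\int\bar t^{\,2}\Big)\sum_j(1-w_j)^2+\|s\|^2\Big\}+o(h^3).\tag{18}$$

It follows that both $w^+$ and $w^-$ tend to $\mathbf 1/p$, so they lie in the relative interior of $\mathcal H$. Put $A^\pm=\hat a[w^\pm]$ and $D=\hat a_1-\hat a_2$. The first-order conditions give $\langle\nabla R^\pm(A^\pm),D\rangle=0$. By (4),
$$|\langle\nabla R^+(A^+)-\nabla R^-(A^+),D\rangle|=|\langle\nabla R^-(A^-)-\nabla R^-(A^+),D\rangle|\lesssim\|A^+-A^-\|\,\|D\|.\tag{19}$$

In this model, $\Gamma^\pm(u,a)$ is one fixed function of $a-\alpha^\pm(u)$. Consequently,
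$$\nabla R^+(A^+)-\nabla R^-(A^+)=-\{f_\tau I_p+O(\omega)\}(\alpha^+-\alpha^-).$$
By (17), $D=h\bar t\,(e_2-e_1)+o(h^{3/2})$ in $L^2$. Since $\|\alpha^+-\alpha^-\|\lesssim n^{-1/2}$, the left side of (19) equals
$$\Big\{4\epsilon f_\tau\int\varphi\,m_K+o(1)\Big\}n^{-1/2}h^{3/2}.$$
As $\|D\|\lesssim h^{3/2}$, we conclude that $\|A^+-A^-\|\gtrsim n^{-1/2}$.

By (5), $\Delta^\pm(w)\gtrsim\|\hat a[w]-A^\pm\|^2$. On $\mathcal A$, every $w\in\mathcal H$ therefore satisfies $\max\{\Delta^+(w),\Delta^-(w)\}\ge c/n$. For any rule $\check w$, the events $B^\pm=\{\Delta^\pm(\check w)\ge c/n\}$ thus cover $\mathcal A$, and
$$P_n^+(B^+)+P_n^-(B^-)\ge P_n^+(\mathcal A)-\tfrac14\ge\tfrac23$$
for all large $n$. □
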